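# THE VARIANCE OF THE KERNEL DENSITY ESTIMATE FOR CLUSTERED DATA: A CORRECTED FORMULA WITH A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Observations from the same survey cluster are dependent, and this changes the variance of a kernel density estimate. Breunig (2001, Theorem 1) approximates that variance by means of three Taylor expansions. For independent clusters with bounded, smooth densities, and under the usual kernel conditions, we prove his approximation with no expansion whenever the reciprocal of the number of clusters is negligible at his order of accuracy. This covers clusters of bounded size. If the intra-cluster correlation $\rho$ is non-zero and the within-cluster joint density is positive at the point of estimation, the condition is also necessary, because the published formula contains a spurious factor $1-\rho^2$. One expansion then proves the corrected formula for all cluster sizes, with a sharper remainder. An exact calculation for normal data illustrates the results.

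*Key Words:* Cluster sampling; Dependent data; Kernel density estimation; Variance approximation.

*JEL Classification:* C14, C42.

## 1. INTRODUCTION

For independent and identically distributed (i.i.d.) data, the variance of a kernel density estimate has been understood since Parzen (1962). Under dependence it also involves the joint densities of pairs of observations. Castellana and Leadbetter (1986) and Hall, Lahiri, and Truong (1995) study time series, and Bellhouse and Stafford (1999) study complex surveys. For $n$ observations in $k$ clusters of size $m$, Breunig (2001, Theorem 1) gives a formula for the variance up to order $\delta_n=\max\{1/(nh),h^4\}$, where $h$ is the window width. He expands three moments separately, squares one of the series, and evaluates a determinant to transform the joint density.

Later work has concentrated on the leading terms. Graham, Niu, and Powell (2019) obtain them for dyadic data by counting covariances and passing to the limit, and their calculation is the closest to the first part of ours. Shimizu (2024) and Noack, Olma, and Rothe (2026) show for kernel regression that the effect of clustering is governed by the product $mh$. We know of no other derivation of the fourth-order formula, and of no published correction to it.

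A correction is needed, since **the theorem is false in the generality in which it is printed**. We assume independent clusters, bounded and smooth densities, and a kernel with finite moments as in (A3) below. Theorem 1 then proves the printed statement whenever $k\delta_n\to\infty$, which includes the many small clusters that Breunig has in mind. It also shows that this is the entire range of validity when the data are correlated and their joint density is positive at the point of estimation. The proof consists of one identity and dominated convergence. Theorem 2 gives the corrected formula, with every term and for all cluster sizes, from a single expansion.

The tools are standard. The identity is the design-effect formula of survey sampling (Kish (1965)), the limit argument is that of Parzen (1962), and the difference between a joint density and the product of its marginals is used by Castellana and Leadbetter (1986). The simplification comes from keeping the within-cluster covariance in one piece, and from seeing that the printed statement needs only its limit in the range above.

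## 2. THE VARIANCE IN CLUSTERED DATA

Let $x_{ci}$ be element $i$ of cluster $c$, for $c=1,\ldots,k$ and $i=1,\ldots,m$, with $m\ge2$ and $n=km$. Both $k$ and $m$ may vary with $n$. Unequal cluster sizes are treated at the end of the section. At a fixed point $x$, the estimate is

$$\hat f(x)=\frac1n\sum_{c=1}^k\sum_{i=1}^m W_{ci},\qquad W_{ci}=\frac1hK\Big(\frac{x_{ci}-x}{h}\Big).\tag{1}$$

We make the following assumptions, in which $f$, $g$ and $K$ do not depend on $n$.

**(A1)** Each observation has density $f$ and finite variance. Two distinct elements of one cluster have a symmetric joint density $g$, with correlation $\rho$. Two elements of different clusters are independent.

**(A2)** $h\to0$ and $nh\to\infty$ as $n\to\infty$.

**(A3)** $K$ is symmetric, $\int K=1$, $\int(1+u^4)|K(u)|\,du<\infty$, and $R=\int K^2<\infty$.

**(A4)** $f$ and $g$ are bounded, and are four times differentiable at $x$ and $(x,x)$ respectively.

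Write $\mu_j=\int u^jK(u)\,du$. The kernel may be negative in places and may have unbounded support, so higher-order kernels are included.

Breunig leaves the regularity needed for his expansions unstated, and (A3) and (A4) supply it. Across clusters he assumes only that the observations are uncorrelated, but his equation (8) requires this of the $W_{ci}$, which independence guarantees. Section 3 shows that uncorrelated observations are not enough.

To state his formula, define for a symmetric function $q$ of two variables

$$L_hq=q+h^2\mu_2\,q_{11}+\frac{h^3\mu_3}{3}\,q_{111}+\frac{h^4\mu_4}{12}\,q_{1111}+\frac{h^4\mu_2^2}{4}\,q_{1122},\tag{2}$$

where subscripts denote partial derivatives and everything is evaluated at $(x,x)$. (Although $\mu_3=0$, we keep its term to match his.) For the product density $p(y,z)=f(y)f(z)$ this reads

$$L_hp=f^2+h^2\mu_2ff''+\frac{h^3\mu_3}{3}ff'''+\frac{h^4\mu_4}{12}ff''''+\frac{h^4\mu_2^2}{4}(f'')^2 .$$

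The right side of his equation (17) is therefore, term for term,

$$V_B=\frac{Rf(x)}{nh}+\frac{(1-\rho^2)L_hg-L_hp}{k}.\tag{3}$$

His theorem asserts that $\operatorname{Var}\hat f(x)=V_B$ when terms up to order $\delta_n$ are kept. We read this as saying that the error is $o(\delta_n)$, and we also treat the weaker reading $O(\delta_n)$.

The derivation takes three displays. Let $\gamma(h)=\operatorname{Cov}(W_{11},W_{12})$. The covariance matrix of the $W_{ci}$ has $n$ diagonal entries $\operatorname{Var}W_{11}$, a further $km^2-n$ entries $\gamma(h)$, and zeros elsewhere. Summing the entries and dividing by $n^2$ gives

$$\operatorname{Var}\hat f(x)=\frac{\operatorname{Var}W_{11}-\gamma(h)}{n}+\frac{\gamma(h)}{k}.\tag{4}$$

In the first numerator the squared means cancel, leaving $EW_{11}^2-EW_{11}W_{12}$. Substitute $x_{11}=x+hu$ and $x_{12}=x+hv$, and put $D=g-p$. As $h\to0$,

$$\begin{aligned}h\{\operatorname{Var}W_{11}-\gamma(h)\}&=\int K^2(u)f(x+hu)\,du\\&\quad-h\iint K(u)K(v)\,g(x+hu,x+hv)\,du\,dv\;\longrightarrow\;Rf(x),\end{aligned}\tag{5}$$

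$$\gamma(h)=\iint K(u)K(v)\,D(x+hu,x+hv)\,du\,dv\;\longrightarrow\;D(x,x).\tag{6}$$

Both limits hold by dominated convergence, because $K$ and $K^2$ are integrable and the densities are bounded, and continuous at the point concerned.

**Theorem 1**

Under (A1)–(A4),

$$\operatorname{Var}\hat f(x)-V_B=\frac{\rho^2g(x,x)+o(1)}{k}+o\Big(\frac1{nh}\Big).\tag{7}$$

Consequently:

(a) $\operatorname{Var}\hat f(x)=V_B+o(\delta_n)$ if $k\delta_n\to\infty$. In particular, this holds if $m$ is bounded, if $mh\to0$, or if $kh^4\to\infty$.

(b) $\operatorname{Var}\hat f(x)=V_B+O(\delta_n)$ if $\liminf k\delta_n>0$.

(c) If $\rho^2g(x,x)>0$, the conditions on $k\delta_n$ in (a) and (b) are necessary as well as sufficient.

*Proof*

By (4)–(6), the variance is

$$\frac{Rf(x)+o(1)}{nh}+\frac{D(x,x)+o(1)}{k}.$$

By the definition (2), the second numerator in (3) tends to $D(x,x)-\rho^2g(x,x)$. Subtraction gives (7). After division by $\delta_n$, the right side of (7) becomes $\{\rho^2g(x,x)+o(1)\}/(k\delta_n)+o(1)$, which gives (a), (b) and (c). The particular cases follow from $k\delta_n=\max\{1/(mh),kh^4\}$. ∎

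The derivatives in (A4) have so far served only to define $V_B$. They play no other part because, under the condition in (a), all the terms in $1/k$ are smaller than the permitted error. By (c), when $\rho^2g(x,x)>0$ the printed formula is accurate to $o(\delta_n)$ only in that situation.

To obtain a formula in which these terms are correct, we expand (6). By Taylor's theorem with Peano's remainder,

$$D(x+s,x+t)=\sum_{a+b\le4}\frac{\partial_1^a\partial_2^bD(x,x)}{a!\,b!}\,s^at^b+(s^4+t^4)\,\eta(s,t),$$

where $\eta(s,t)\to\eta(0,0)=0$ at the origin. The function $\eta$ is thus bounded on some disc about the origin. It is also bounded outside that disc, since $D$ is bounded and the polynomial has degree at most four.

Set $(s,t)=(hu,hv)$ and integrate against $K(u)K(v)$. By dominated convergence, the remainder contributes

$$h^4\iint K(u)K(v)(u^4+v^4)\,\eta(hu,hv)\,du\,dv=o(h^4).$$

The monomial $s^at^b$ integrates to $h^{a+b}\mu_a\mu_b$. As $\mu_1=0$, the only exponents that can contribute are $(0,0)$, $(2,2)$, and the pairs $(a,0)$, $(0,a)$ with $a=2,3,4$. The two members of each pair contribute equally because $D$ is symmetric. These are the five terms of (2), so

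$$\gamma(h)=L_hD+o(h^4).\tag{8}$$

**Theorem 2**

Under (A1)–(A4), with no restriction on the growth of $k$ or $m$,

$$\operatorname{Var}\hat f(x)=\frac{Rf(x)}{nh}+\frac{L_hg-L_hp}{k}+o\Big(\frac1{nh}\Big)+o\Big(\frac{h^4}{k}\Big).\tag{9}$$

In particular, Breunig's formula holds with error $o(\delta_n)$ once $1-\rho^2$ is replaced by $1$.

*Proof*

Insert (5) and (8) into (4). ∎

This also settles the case $\rho^2g(x,x)=0$, to which part (c) of Theorem 1 does not apply.

**Corollary 1**

Under (A1)–(A4),

$$\operatorname{Var}\hat f(x)-V_B=\frac{\rho^2L_hg}{k}+o(\delta_n).$$

Hence the error of the printed formula is $o(\delta_n)$, or $O(\delta_n)$, exactly when $\rho^2L_hg/k$ is. If $\rho=0$, the printed formula holds for all cluster sizes.

*Proof*

Subtract (3) from (9). ∎

The extra factor enters at equation (13) of Breunig (2001), whose determinant is evaluated as $h^2(1-\rho^2)$. The map $(u,v)\mapsto(x+hu,x+hv)$ has determinant $h^2$ whatever the distribution of the data. The dependence is already accounted for by $g$.

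For clusters of unequal sizes $n_c$, the count $km^2$ leading to (4) becomes $\sum_cn_c^2$. All the statements and proofs above then hold with $1/k$ replaced by $\sum_c(n_c/n)^2$ and $m$ by $\sum_cn_c^2/n$.

## 3. NUMERICAL PROPERTIES OF THE APPROXIMATIONS

How much does the factor $1-\rho^2$ matter? Take the model of Breunig's simulation,

$$x_{ci}=\sqrt\rho\,U_c+\sqrt{1-\rho}\;\varepsilon_{ci},\tag{10}$$

with all $U_c$ and $\varepsilon_{ci}$ independent standard normal variables. Let $\rho=0.6$, let $K$ be the standard normal density $\phi$, and let $x=0$. Then (A1), (A3) and (A4) hold, with $2\pi f(0)^2=1$ and $2\pi g(0,0)=(1-\rho^2)^{-1/2}=5/4$.

Choose $k=j$, $m=j^2$ and $h=1/j$, and let $j\to\infty$. Then (A2) holds and $\delta_n=j^{-2}$, while (9) and (3) give

$$j\operatorname{Var}\hat f(0)\to\frac1{8\pi},\qquad jV_B\to-\frac1{10\pi}.$$

The printed approximation is eventually negative, and its error is of order $j^{-1}$. This contradicts the unrestricted theorem under either reading.

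The discrepancy is also visible at ordinary cluster sizes. Convolving normal densities gives

$$2\pi(EW_{11})^2=\frac1{1+h^2},\qquad 2\pi EW_{11}^2=\frac1{h\sqrt{2+h^2}},\qquad 2\pi EW_{11}W_{12}=\frac1{\sqrt{(1+h^2)^2-\rho^2}},$$

and (4) then yields the exact variance. The two approximations require

$$2\pi L_hg=\frac1{\sqrt{1-\rho^2}}\left\{1-\frac{h^2}{1-\rho^2}+\frac{(2+\rho^2)h^4}{2(1-\rho^2)^2}\right\},$$

together with $2\pi L_hp=1-h^2+h^4$ and $2\pi Rf(0)=1/\sqrt2$. Table 1 compares the three quantities.

**Table 1.** Exact and Approximate Values of $2\pi k\operatorname{Var}\hat f(0)$ for $\rho=0.6$, $h=0.2$

| $m$ | Exact | Corrected formula (9) | Printed formula (3) |
|---:|---:|---:|---:|
| 10 | 0.448 | 0.570 | 0.146 |
| 20 | 0.332 | 0.393 | −0.031 |
| 50 | 0.262 | 0.287 | −0.137 |
| 200 | 0.227 | 0.234 | −0.190 |
| 1000 | 0.218 | 0.220 | −0.204 |

The printed formula is already negative at $m=20$. The corrected entries exceed the exact ones by about $1.2/m$, mainly because of the term $-EW_{11}W_{12}/n$, which both approximations omit.

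Finally, independence across clusters cannot be weakened to zero correlation, even when $m$ is fixed. Multiply every observation in (10) by a single random variable $S$, independent of the rest and equal to 1 or 2 with equal probabilities. The new observations are identically distributed, with bounded, smooth marginal and pairwise densities. Their correlation is $\rho$ within clusters and zero across them, so Breunig's stated assumptions hold. However, $E(\hat f(0)\mid S)\to\phi(0)/S$, and therefore

$$\liminf\operatorname{Var}\hat f(0)\;\ge\;\operatorname{Var}\{\phi(0)/S\}=\frac1{32\pi}.$$

With $m$ fixed, both $V_B$ and $\delta_n$ tend to zero under (A2).

## 4. CONCLUSION

Under (A1)–(A4), Breunig's variance approximation follows from the design-effect identity and two limits whenever $k\delta_n\to\infty$, and so for all samples with clusters of bounded size. When $\rho^2g(x,x)>0$, its error is $o(\delta_n)$ in no other case. Deleting the factor $1-\rho^2$ gives a formula that is valid for all cluster sizes and needs only one expansion.

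These results concern the variance at a point. The optimal window width in equation (22) of Breunig (2001) inherits the factor $1-\rho^2$, and nothing proved here establishes its optimality.
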